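# MINIMAX RATES AND ADAPTIVE WAVELET ESTIMATION OF EVOLUTIONARY SPECTRA UNDER FINITELY MANY CUMULANT CONDITIONS

Claude

*Autonomous unpublished manuscript*

We determine the minimax rate for estimating the spectrum of a locally stationary time series over anisotropic Nikol'skii classes when cumulants are controlled only up to some order $q$. The answer depends on a single index $d$ of the class. Apart from boundary cases, the rate known from Gaussian white noise is attainable if and only if $\lfloor q/4\rfloor d>1$, and it is attainable adaptively if and only if $\lfloor q/8\rfloor d>1$.

The adaptive estimator applies soft thresholding in a tensor product wavelet basis, with one data-driven threshold per level. In the setting of Neumann and von Sachs (1997) it removes the logarithmic factor from their risk bound and needs no additional restriction on the smoothness parameters. The resulting rate is shown to be optimal in the time series model itself.

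*AMS subject classifications.* Primary 62G07, 62M15; secondary 62C20, 62M10.

*Key words and phrases.* Evolutionary spectrum, anisotropic smoothness, minimax rate, limits of adaptation, wavelet thresholding, cumulants, moment matching.

## 1. Introduction

Seismic records, speech signals and many economic series have a second-order structure that drifts with time. In the locally stationary model of Dahlhaus (1997) this structure is described by the evolutionary spectrum $f(u,\omega)$, a function of rescaled time and frequency. Its degrees of smoothness $m_1$ and $m_2$ in the two directions are usually different and unknown, and it may have sharp local features.

Neumann and von Sachs (1997), hereafter NvS, estimated $f$ from $T$ observations by thresholding in a tensor product wavelet basis. Their main results, Theorems 3.2 and 3.3, bound the $L_2$-risk over a range of anisotropic Sobolev classes by a multiple of
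$$(\log T/T)^{\vartheta},\qquad \vartheta=\frac{2m_1m_2}{2m_1m_2+m_1+m_2}.$$
The proof uses a large deviation form of asymptotic normality and requires summable cumulants of every order. The benchmark $T^{-\vartheta}$ is derived in Gaussian white noise.

Much has since been learned about anisotropic classes in white noise and for independent data; see Kerkyacharian, Lepski and Picard (2001) and Goldenshluger and Lepski (2014). Adaptation without logarithmic loss in such models was obtained by Juditsky (1997) in one dimension, and by Akakpo (2012) and Lepski (2015) in several. Comte (2001) treated the spectrum of a stationary Gaussian series. For locally stationary series, van Delft and Eichler (2019) proposed data-adaptive kernels, and Butucea, Meister and Rohde (2024) proved asymptotic equivalence to white noise in the Gaussian case under smoothness conditions. For regression with independent errors, finitely many moments are known to suffice for thresholding [Delyon and Juditsky (1996), Averkamp and Houdré (2005)]. As far as we know, neither the exact adaptive rate in the non-Gaussian model of NvS nor the number of cumulants needed for it has been determined.

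We address both questions. Let smoothness in the $i$th direction be measured in $L_{p_i}$, and put
$$d=1+\sum_{i=1}^2\frac1{m_i}\Big(\frac12-\frac1{p_i}\Big).$$
This number is positive for all classes in NvS. Suppose that the cumulant tensors of orders up to $q\ge4$ are bounded as operators, which is weaker than summability. Then the following holds.

1. If $\lfloor q/8\rfloor d>1$, a single estimator attains $T^{-\vartheta}$ without knowledge of the smoothness class.
2. If $\lfloor q/8\rfloor d<1<\lfloor q/4\rfloor d$, the minimax rate is still $T^{-\vartheta}$. However, no estimator that attains it can converge faster on any other class.
3. If $\lfloor q/4\rfloor d<1$, the minimax rate is slower than $T^{-\vartheta}$ by a power of $T$, which we find exactly.

Several of our tools have precedents. Instead of a normal approximation we use a deterministic analysis of soft thresholding, in the spirit of the optimal recovery arguments of Donoho, Johnstone, Kerkyacharian and Picard (1995). The threshold is a variant of the discrepancy principle of Morozov (1966). Tensor norms like those in our cumulant condition appear in Latała (2006), and bounding a diagram by a product of operator norms is an idea used by Mingo and Speicher (2012). The lower bounds use moment matching by duality, familiar from work on $k$-wise independence [Benjamini, Gurel-Gurevich and Peled (2012), O'Donnell and Zhao (2018)]. Our formulation of the failure of adaptation follows the superefficiency viewpoint of Brown and Low (1996).

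Section 2 contains the deterministic part of the argument. In Section 3 we describe the model and the estimator and state the three theorems. All proofs are deferred to Section 4.

## 2. Thresholding in anisotropic smoothness classes

We first study how well a function can be recovered when the errors in its wavelet coefficients are bounded, level by level, in an $l_a$-norm. No time series is involved at this stage.

### 2.1. Nikol'skii classes and the tensor product basis

Let $U=[0,1]$ and $\Pi=[-\pi,\pi]$. Functions on $U\times\Pi$ are continued periodically in the second variable. We write $\Delta_{i,h}$ for the difference operator with step $h$ in the $i$th variable, and take norms of differences over the set where they are defined. Fix an integer $\ell$. For $0<m_i<\ell$, $1\le p_i\le\infty$ and $K\ge1$, let
$$\mathcal F=\big\{A:\ \sup|A|\le K,\ \ \|\Delta_{i,h}^\ell A\|_{p_i}\le K|h|^{m_i}\text{ for all }h\text{ and }i=1,2\big\}.$$
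We use the abbreviations
$$\alpha=\frac1{m_1}+\frac1{m_2},\qquad \beta=\frac1{m_1p_1}+\frac1{m_2p_2},\qquad \chi=\frac1{\max\{1,\alpha/2,\beta\}},$$
so that $1/\vartheta=1+\alpha/2$ and $d=1+\alpha/2-\beta$. The letters $C$ and $c$ denote positive constants that depend neither on $T$ nor on the member of the class considered. For matrices, $\|\cdot\|$ is the operator norm. For matrices and tensors, $\|\cdot\|_F$ is the Euclidean norm.

Following NvS, we use the tensor product basis $\mu_{jk}(u,\omega)=\psi_{j_1k_1}(u)\tilde\psi_{j_2k_2}(\omega)$, where $j=(j_1,j_2)$ and $k=(k_1,k_2)$. The first factor is the interval basis of Cohen, Daubechies and Vial (1993), and the second is a periodized Daubechies basis. Both are of class $C^\ell$ and have at least $\ell$ vanishing moments. Levels are numbered from $0$, and level $0$ consists of the scaling functions. Level $j$ then has $M_j\asymp2^{|j|}$ elements, where $|j|=j_1+j_2$. We normalize coefficients and sequence norms by
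$$\theta_j(g)=\big(M_j^{1/2}\langle g,\mu_{jk}\rangle\big)_k,\qquad |x|_p=\Big(M_j^{-1}\sum_k|x_k|^p\Big)^{1/p}.$$
Thus $\|g\|_2^2=\sum_j|\theta_j(g)|_2^2$. Absolute values, minima and inequalities for vectors are meant coordinatewise.

Let $Q^{(i)}_{j_i}$ be the projection on level $j_i$ in the $i$th variable, and let $Q_j=Q^{(1)}_{j_1}Q^{(2)}_{j_2}$. For $1\le p\le\infty$ we use the standard stability, Jackson and Bernstein estimates [Cohen (2003), Chapter 3]:
$$\|Q_jg\|_p\asymp|\theta_j(g)|_p,\qquad \|Q^{(i)}_{j_i}g\|_p\le C\|g\|_p,\qquad \|Q^{(i)}_{j_i}g\|_p\le C\sup_{|h|\le2^{-j_i}}\|\Delta^\ell_{i,h}g\|_p\ \ (j_i\ge1),\tag{2.1}$$
$$\|\Delta^r_{i,h}Q^{(i)}_{j_i}g\|_p\le C\big(1\wedge2^{j_i}|h|\big)^r\|Q^{(i)}_{j_i}g\|_p\qquad(1\le r\le\ell).\tag{2.2}$$

**LEMMA 2.1.** *Let $A\in\mathcal F$, $f=|A|^2$ and $0<2\sigma<\chi$.*

(i) *There is a constant $C_0$ such that $\theta_j(f)$ belongs to*
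$$\Theta_j=\big\{x\in\mathbb R^{M_j}:\ |x|_\infty\le C_0,\ \ |x|_{p_i}\le C_02^{-j_im_i},\ i=1,2\big\}.$$
*Every $x\in\Theta_j$ satisfies $|x|_2\le C_02^{-\sigma|j|}$.*

(ii) *For all $h$ and $\eta$, we have $\|\Delta_{2,\eta}A\|_2\le C|\eta|^\sigma$ and*
$$\|\Delta_{1,h}\Delta_{2,\eta}A\|_2+\|\Delta_{1,h}A\cdot\Delta_{2,\eta}A\|_2\le C|h\eta|^\sigma .$$

### 2.2. A modulus of continuity and the choice of thresholds

Let $\mathcal J_T=\{j:2^{|j|}\le T\}$ and $\varepsilon_j=(M_j/T)^{1/2}$. The latter will be the size of the noise at level $j$. For $a\ge2$, define
$$\Omega_j(a)=\sup\big\{|x|_2^2:\ x\in\Theta_j,\ |x|_a\le\varepsilon_j\big\}.$$
For an integer $n\ge1$, define $\kappa_n$ by
$$\frac1{\kappa_n}=\begin{cases}1+\alpha/2,&\text{(a) if }nd\ge1,\\ \beta+1/n,&\text{(b) if }nd<1\text{ and }\beta\ge1,\\ 1+\alpha/(2nd),&\text{(c) if }nd<1\text{ and }\beta<1.\end{cases}\tag{2.3}$$
Then $\kappa_n=\vartheta$ in case (a), $\kappa_n<\vartheta$ otherwise, and $\kappa_n<\chi$ in all cases. We call $n$ *critical* if $nd=1$ and $(p_1,p_2)\ne(2,2)$. Put $r_T(n)=T^{-\vartheta}\log T$ if $n$ is critical, and $r_T(n)=T^{-\kappa_n}$ otherwise.

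**LEMMA 2.2.** *For every $n\ge1$,*
$$\sum_{j\in\mathcal J_T}\Omega_j(2n)\le Cr_T(n).$$

The modulus can be attained without knowing $\Theta_j$. Let $\delta(y,\lambda)=\operatorname{sgn}(y)(|y|-\lambda)_+$, with $\delta(y,\infty)=0$. Given a set $\mathcal A\subset[2,\infty)$ containing $2$ and numbers $\nu_a\ge1$, put
$$\mathcal N(x)=\sup_{a\in\mathcal A}\frac{|x|_a}{\nu_a},\qquad \lambda_j(y,\gamma)=\sup\big\{\lambda\ge0:\ \mathcal N(|y|\wedge\lambda)\le3\gamma\varepsilon_j\big\}.\tag{2.4}$$
Since $|y|\wedge\lambda$ is the absolute residual of soft thresholding, this is the largest threshold whose residual is still of the size of the noise.

**LEMMA 2.3.** *Let $y=\theta+b+z$ with $\theta\in\Theta_j$, let $\gamma\ge1$, and put $\hat\theta=\delta(y,\lambda_j(y,\gamma))$. Then*
$$|\hat\theta-\theta|_2\le|b|_2+|z|_2+3\gamma\nu_2\varepsilon_j.$$
*If $\mathcal N(z)\le\varepsilon_j$, then also*
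$$|\hat\theta-\theta|_2\le12\gamma\nu_a\Omega_j(a)^{1/2}+4|b|_2\qquad\text{for all }a\in\mathcal A.$$

## 3. Estimation of evolutionary spectra

We now apply these lemmas to the spectrum of a locally stationary series. After specifying the model and the estimator, we bound the bias and the noise of the empirical coefficients and then state the main results.

### 3.1. The model

We observe real random variables $X_1,\dots,X_T$ with mean zero and covariance matrix $\Sigma$. Their dependence on $T$ is suppressed. The spectrum is $f=|A|^2$, where $A\in\mathcal F$ and $A(u,-\omega)=\overline{A(u,\omega)}$. Let $U_t=((t-1)/T,t/T]$.

**ASSUMPTION 1.** There are functions $A^o_t\in L_2(\Pi)$ such that
$$\Sigma_{tv}=\int_\Pi A_t^o(\omega)\overline{A_v^o(\omega)}e^{i\omega(t-v)}d\omega,\qquad \sum_{t=1}^T\int_{U_t}\int_\Pi|A^o_t(\omega)-A(u,\omega)|^2d\omega\,du\le KT^{-\chi}\log T .$$

This is a mean-square version of Dahlhaus's definition, which also makes sense for discontinuous $A$. The error it tolerates is of smaller order than every $T^{-\kappa_n}$.

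Next fix an integer $q\ge4$, or $q=\infty$, and constants $K_k\ge2$.

**ASSUMPTION 2.** For every integer $2\le k\le q$, the moments of order $k$ exist, and for all $1\le r<k$ and all real arrays $x,y$,
$$\Big|\sum_{t_1,\dots,t_k}\operatorname{cum}(X_{t_1},\dots,X_{t_k})\,x_{t_1\dots t_r}\,y_{t_{r+1}\dots t_k}\Big|\le K_k\|x\|_F\|y\|_F .$$

We denote by $\mathcal P_T(q)$ the set of pairs (law, spectrum) that satisfy both assumptions.

**REMARK 3.1.** The model of NvS is included, for suitable constants and $q=\infty$.

Bounded members of a Sobolev ball, periodic in $\omega$, lie in a class $\mathcal F$ with the same $m_i$ and $p_i$. NvS assume that
$$\sup_{t,\omega}|A^o_t(\omega)-A(t/T,\omega)|\le K/T\tag{3.1}$$
and that $A(\cdot,\omega)$ has uniformly bounded variation. The sum in Assumption 1 is then $O(T^{-1})$. They also assume that
$$\sup_{t_1}\sum_{t_2,\dots,t_k}|\operatorname{cum}(X_{t_1},\dots,X_{t_k})|\le K_k\tag{3.2}$$
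for all $k$, with a growth condition on $K_k$. This gives Assumption 2, because a matrix whose absolute row and column sums are at most $K_k$ has norm at most $K_k$.

Assumption 2 is moreover stable under bounded linear maps. It therefore covers every bounded linear transform of independent centered innovations with bounded $q$th moments.

### 3.2. The estimator

For $u\in U_t$, let
$$I_T(u,\omega)=\frac1{2\pi}\sum_{v=1}^TX_tX_v\cos(\omega(t-v)).$$
This is an uncentered variant of the pre-periodogram of NvS, and likewise involves no segment length. Put $y_j=\theta_j(I_T)$.

For $q\ge8$, let $\mathcal A$ be the set of even integers $a\ge2$ with $4a\le q$, and let $\nu_a$ be the constants of Lemma 3.2 below. With a positive multiplier $\hat\gamma$, define
$$\hat f=\sum_{j\in\mathcal J_T}M_j^{-1/2}\sum_k\delta\big(y_{jk},\lambda_j(y_j,\hat\gamma)\big)\mu_{jk}.\tag{3.3}$$
The basic choice is $\hat\gamma=1$. The definition does not involve $m_i$, $p_i$ or $K$.

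### 3.3. Properties of the empirical coefficients

Write $y_j=\theta_j(f)+b_j+z_j$, where $b_j=\theta_j(\mathbb EI_T-f)$ and $\mathbb Ez_j=0$.

**LEMMA 3.1.** *Under Assumptions 1 and 2, for $0<2\sigma<\chi$,*
$$\sum_j|b_j|_2^2=\|\mathbb EI_T-f\|_2^2\le CT^{-2\sigma}\log T .$$

**LEMMA 3.2.** *Let Assumption 2 hold, and let $a\ge2$ be even with $2a\le q$. There is a constant $\nu_a\ge1$, depending only on $a$, the basis and the $K_k$ with $k\le\min\{4a,q\}$, such that for all $j\in\mathcal J_T$:*

(i) $\mathbb E|z_j|_a^a\le(\nu_a\varepsilon_j/2)^a$;

(ii) $\operatorname{var}(|z_j|_a^a)\le(\nu_a\varepsilon_j/2)^{2a}/M_j$, *provided that $4a\le q$.*

Part (i) suffices when the class is known, and part (ii) is what adaptation requires. This is the origin of the numbers 4 and 8 in our results.

### 3.4. Rates of convergence and the limits of adaptation

**THEOREM 3.1.** *Let $n\ge1$ and $8n\le q$. For $\hat\gamma=1$,*
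$$\sup_{\mathcal P_T(q)}\mathbb E\|\hat f-f\|_2^2\le Cr_T(n).$$
*In particular, the risk is $O(T^{-\vartheta})$ simultaneously for all classes with $\lfloor q/8\rfloor d>1$. If $q=\infty$, this holds for all classes with $d>0$.*

*More generally, if $\gamma_T\ge1$ and $\hat\gamma$ is any positive statistic with $\mathbb P(\hat\gamma\notin[1,\gamma_T])\le T^{-2}$, the risk is at most $C\gamma_T^2r_T(n)$.*

The next theorem shows that $T^{-\vartheta}$ cannot be improved, and gives the minimax rate when there are too few cumulant conditions.

**THEOREM 3.2.** *Let $4\le q<\infty$ and $n=\lfloor q/4\rfloor$. For all large $T$,*
$$cT^{-\kappa_n}\le\inf_{\tilde f}\sup_{\mathcal P_T(q)}\mathbb E\|\tilde f-f\|_2^2\le Cr_T(n).$$
*The lower bound already holds for processes that satisfy (3.1), have $f\ge1/(2\pi)$, and have vanishing cumulants of orders $3,\dots,q$. If $m_2(p_2\wedge2)\ge1$, one may also require $\sup_t\sum_v|\Sigma_{tv}|\le C$.*

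*With $\vartheta$ in place of $\kappa_n$, the lower bound holds for Gaussian processes with these properties, and hence also for $q=\infty$.*

Finally, let $\mathcal W_T(q)$ be the set of laws on $\mathbb R^T$ whose moments up to order $q$ are those of $N(0,I)$. Together with the spectrum $f_0=1/(2\pi)$, these laws belong to $\mathcal P_T(q)$ for every choice of $m_i$ and $p_i$.

**THEOREM 3.3.** *Let $4\le q<\infty$ and $\lfloor q/8\rfloor d<1$. If a sequence of estimators satisfies $\sup_{\mathcal P_T(q)}\mathbb E\|\tilde f-f\|_2^2=O(T^{-\vartheta})$, then*
$$\liminf_{T\to\infty}\ T^{\vartheta}\sup_{\mathcal W_T(q)}\mathbb E\|\tilde f-f_0\|_2^2>0 .$$
*Consequently it is not rate optimal on any class with a faster minimax rate.*

**REMARK 3.2.** NvS assume $m_i\ge1$ and $m_ip_i>1$, which implies $d>0$. In their setting, Theorems 3.1 and 3.2 therefore replace $(\log T/T)^\vartheta$ by the optimal $T^{-\vartheta}$. Their additional restriction on the parameters is not needed. For $m_1=m_2=1$ and $p_1=p_2=p$, for instance, it reads $p>4/3$, whereas we allow every $p>1$. Nor do we need $f$ to be bounded away from zero.

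For these classes, Theorem 3.2 also gives the minimax rate under the summability condition (3.2), imposed for $k\le q$ only and with $K_2$ large enough.

**REMARK 3.3.** Let $m_1=m_2=3$ and $p_1=p_2=1$, so that $d=2/3$. The minimax rate is $T^{-2/3}$ for $4\le q\le7$ and $T^{-3/4}$ for $q\ge8$. The latter rate can be attained adaptively exactly when $q\ge16$.

Spectra with jumps in time are covered as well. If $m_1=p_1=1$ and $p_2=\infty$, then $d>1/2$, so $q=16$ suffices for every $m_2$.

**REMARK 3.4.** Three limitations should be noted.

(i) For critical $n$, the bounds of Theorem 3.2 differ by a factor $\log T$. Likewise, we do not decide whether exact adaptation is possible when $\lfloor q/8\rfloor$ is critical.

(ii) Unlike Theorem 3.2, Theorem 3.3 uses the full class $\mathcal P_T(q)$. Under (3.1) and (3.2), fewer cumulants might suffice for adaptation.

(iii) The choice $\hat\gamma=1$ presupposes upper bounds for the $K_k$, much as Theorem 3.2 of NvS presupposes bounds for the variances. The last part of Theorem 3.1 permits a pilot estimate, as their Theorem 3.3 does. For finite $q$ and without any such information, one may put $\nu_a=1$ and let $\hat\gamma=\gamma_T$ tend to infinity. This costs only the factor $\gamma_T^2$, which may grow arbitrarily slowly.

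## 4. Proofs

**PROOF OF LEMMA 2.1.** By (2.1), $\|Q^{(i)}_{j_i}A\|_{p_i}\le C2^{-j_im_i}$ and $\|Q^{(i)}_{j_i}A\|_\infty\le C$. Hence $\|Q^{(i)}_{j_i}A\|_{p_i/s}\le C2^{-j_ism_i}$ for $0<s\le1$. Summing (2.2) over $j_i$ gives
$$\|\Delta^r_{i,h}A\|_{p_i/s}\le C|h|^{sm_i}\qquad\text{if }sm_i<r\le\ell.\tag{4.1}$$

(i) By Leibniz's rule, $\Delta^\ell_{i,h}(A\bar A)$ is a linear combination of products of $\Delta^r_{i,h}A$ with translates of $\Delta_{i,h}^{\ell-r}\bar A$, $0\le r\le\ell$. Apply Hölder's inequality and (4.1) with $s=r/\ell$ and $s=1-r/\ell$, bounding an undifferenced factor by $K$. This yields $\|\Delta^\ell_{i,h}f\|_{p_i}\le C|h|^{m_i}$, and (2.1) shows that $\theta_j(f)\in\Theta_j$.

We have $\sigma\alpha<1$ and $\sigma\beta<1/2$. For $x\in\Theta_j$, Hölder's inequality with weights $\sigma/m_1$, $\sigma/m_2$ and $1-\sigma\alpha$ gives $|x|_2\le|x|_{1/(\sigma\beta)}\le C_02^{-\sigma|j|}$.

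(ii) The same argument gives $\|Q_jA\|_2\le C2^{-\sigma|j|}$. By (2.2),
$$\|\Delta_{1,h}\Delta_{2,\eta}A\|_2\le C\sum_j(1\wedge2^{j_1}|h|)(1\wedge2^{j_2}|\eta|)2^{-\sigma|j|}\le C|h\eta|^\sigma .$$
By (4.1) with $r=1$ and $s=\sigma/m_i$, we have $\|\Delta_{i,h}A\|_{m_ip_i/\sigma}\le C|h|^\sigma$. The reciprocals of the two norm indices add up to $\sigma\beta<1/2$, so Hölder's inequality gives the remaining bounds. □

The next proof and both lower bounds share one parametrization. For $n\ge0$ and $R\ge1$, put
$$\rho=R^{-2n},\qquad H=\big(R^{2+2n\beta}/T\big)^{\vartheta/2},\qquad S_i=\big(H\rho^{1/p_i}\big)^{-1/m_i},\qquad S=S_1S_2.\tag{4.2}$$
These numbers describe a grid of $S_1\times S_2$ cells, a fraction $\rho$ of which carry a bump of height $H$ and signal-to-noise ratio $R$. Since $S=H^{-\alpha}\rho^{-\beta}$,
$$H^2T/S=R^2,\qquad \rho H^2=\big(R^{2(1-nd)}/T\big)^\vartheta.\tag{4.3}$$
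For $n\ge1$ we choose $R$ according to the cases in (2.3).

- In case (a), $R=1$. Then $\rho=1$.
- In case (b), $R^2=T^{1/(1+n\beta)}$. Then $H=1$ and $\rho S=\rho^{1-\beta}$.
- In case (c), $R^2=T^{1-\kappa_n}$. Then $\rho S=1$ and $H^\alpha=\rho^{1-\beta}$.

In each case $\rho H^2=T^{-\kappa_n}$, and
$$H\le1,\qquad \rho S\ge1,\qquad T/S\ge T^c.\tag{4.4}$$

**PROOF OF LEMMA 2.2.** Put $j_i^*=\log_2S_i$. For weights $w=(w_1,w_2,w_3)\ge0$ with sum $\bar w\le1$, let
$$\zeta=\frac{w_1}{p_1}+\frac{w_2}{p_2}+\frac{w_3}{2n},\qquad e=\Big(\zeta-\frac12\Big)_+,\qquad s_i(w)=e+\frac{w_3}2-w_im_i .$$
By Hölder's inequality,
$$|x|_2\le M_j^e|x|_{1/\zeta}\le M_j^e\,|x|_{p_1}^{w_1}|x|_{p_2}^{w_2}|x|_{2n}^{w_3}|x|_\infty^{1-\bar w}.$$
Since $S_i^{-m_i}=H\rho^{1/p_i}$ and $(S/T)^{1/2}=H\rho^{1/(2n)}$, it follows that
$$\Omega_j(2n)^{1/2}\le C\,S^eH^{\bar w}\rho^\zeta\;2^{\langle s(w),\,j-j^*\rangle}.\tag{4.5}$$

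Suppose first that $nd\ne1$. We let $w$ vary in a plane, near a point $w^0$, as follows.

| Case | Plane | $w^0/\kappa_n$ | Strict inequality at $w^0$ |
|---|---|---|---|
| (a) | $\bar w=1$ | $\big(\frac1{2m_1},\frac1{2m_2},1\big)$ | $\zeta=\vartheta(\beta+1/n)/2<1/2$ |
| (b) | $\zeta=1/2$ | $\big(\frac1{2m_1},\frac1{2m_2},1\big)$ | $\bar w=\kappa_n/\vartheta<1$ |
| (c) | $\bar w=1$ | $\big(\frac1{2ndm_1},\frac1{2ndm_2},1\big)$ | $\zeta-1/2=\kappa_n(1-nd)/(2nd)>0$ |

In each case $w^0$ lies in the plane and $s(w^0)=0$. Near $w^0$ in the plane, $s$ is affine and $S^eH^{\bar w}\rho^\zeta=H\rho^{1/2}$.

The linear part of $s$ is injective on the plane. Indeed, a tangent vector $v$ in its kernel has $v_1m_1=v_2m_2=:t$. In cases (a) and (b) it also has $v_3=2t$, and tangency reads $t(\alpha+2)=0$ and $t(\beta+1/n)=0$, respectively. In case (c), tangency gives $v_3=-t\alpha$, and the kernel equation becomes $t(d+\alpha/(2n))=0$, where $d>0$. So $v=0$ in all cases.

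Thus the values of $s(w)$ cover a fixed disc around the origin. For each $j$ we choose $w$ so that $s(w)$ has a fixed small length and points opposite to $j-j^*$. Then (4.5) gives
$$\Omega_j(2n)\le C\rho H^2\,2^{-c(|j_1-j_1^*|+|j_2-j_2^*|)},$$
and the sum over $j$ is $O(T^{-\kappa_n})$.

If $nd=1$, the point $w^0$ of case (a) satisfies both $\bar w=1$ and $\zeta=1/2$. For $p_1=p_2=2$ we have $n=1$, the two planes coincide, and the argument above applies. Otherwise we move $w$ along a line contained in both planes. This produces slopes $s(w)=\pm v$ with some $v\ne0$, and $\sum_{j\in\mathcal J_T}2^{-2|\langle v,j-j^*\rangle|}=O(\log T)$. □

**PROOF OF LEMMA 2.3.** Write $\lambda=\lambda_j(y,\gamma)\in(0,\infty]$. By continuity, $\mathcal N(|y|\wedge\lambda)\le3\gamma\varepsilon_j$, with equality if $\lambda<\infty$. Since $|y-\hat\theta|=|y|\wedge\lambda$, the first bound follows.

For the second bound we use two elementary facts. For any vector $\bar\theta$,
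$$|\delta(\bar\theta+z,\lambda)-\bar\theta|\le2(|\bar\theta|\wedge\lambda)+(|z|-\lambda)_+.\tag{4.6}$$
Indeed, if $|z_k|\le\lambda$, the thresholded value lies between $0$ and $\bar\theta_k$ and within $2\lambda$ of $\bar\theta_k$. The general case follows because $\delta(\cdot,\lambda)$ is 1-Lipschitz. Moreover, for $a\ge2$, finite $\lambda$ and $0\le x\le\lambda$,
$$|(|z|-\lambda)_+|_2^2\le\lambda^{2-a}|z|_a^a,\qquad \lambda^{2-a}|x|_a^a\le|x|_2^2.\tag{4.7}$$

Now let $\mathcal N(z)\le\varepsilon_j$, $\bar\theta=\theta+b$ and $x=|\bar\theta|\wedge\lambda$. The vectors $x$ and $|y|\wedge\lambda$ differ by at most $|z|$. Hence $\mathcal N(x)\le4\gamma\varepsilon_j$, and $\mathcal N(x)\ge2\varepsilon_j$ if $\lambda<\infty$. In the latter case $|x|_a\ge|z|_a$ for some $a\in\mathcal A$, so (4.7) gives $|(|z|-\lambda)_+|_2\le|x|_2$. This inequality is trivial for $\lambda=\infty$. By (4.6),
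$$|\hat\theta-\theta|_2\le3|x|_2+|b|_2 .$$
Finally, $x\le x\wedge|\theta|+|b|$, and for every $a\in\mathcal A$ the vector $(x\wedge|\theta|)/(4\gamma\nu_a)$ is admissible in the definition of $\Omega_j(a)$. Therefore $|x|_2\le4\gamma\nu_a\Omega_j(a)^{1/2}+|b|_2$. □

**PROOF OF LEMMA 3.1.** Let $c(u,s)=\int f(u,\omega)e^{i\omega s}d\omega$. The function $\mathbb EI_T$ is the real part of $(2\pi)^{-1}\sum_v\Sigma_{tv}e^{-i\omega(t-v)}$, and $f$ is real. By Parseval's identity,
$$2\pi\|\mathbb EI_T-f\|_2^2\le\sum_{t=1}^T\int_{U_t}\Big\{\sum_{v=1}^T|\Sigma_{tv}-c(u,t-v)|^2+\sum_{v\notin[1,T]}|c(u,t-v)|^2\Big\}du.\tag{4.8}$$
For $u\in U_t$ put $e(u)=\|A^o_t-A(u,\cdot)\|_2^2$. Since $\|A_t^o\|_2^2=\Sigma_{tt}\le K_2$, the terms with $v=t$ contribute at most $C\int_Ue$.

We group the other terms by $L\le|t-v|<2L$, where $L=1,2,4,\dots$. For given $L$, put $\eta=1/L$ and $\Delta=\Delta_{2,\eta}$. On this group,
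$$|e^{-i\eta(t-v)}-1|\ge2\sin(1/2).\tag{4.9}$$

*Terms with $1\le v\le T$.* Choose intervals of integers $J\subset[1,T]$, each with between $L$ and $4L$ elements, such that every pair $t,v$ in the group lies in some $J$ and no integer lies in more than two of them. Fix $J$, and let $U_J=\bigcup_{t\in J}U_t$.

For families $F=(F_t)_{t\in J}$ and $G=(G_t)_{t\in J}$ in $L_2(\Pi)$, let $[F,G]$ be the matrix with entries $\int F_t\overline{G_v}e^{i\omega(t-v)}d\omega$. A single function stands for a constant family. The matrix $[G,G]$ is a Gram matrix. Hence $\|[G,G]\|^{1/2}$ is a seminorm in $G$, and
$$\|[F,G]\|_F^2=\|[G,F]\|_F^2\le\|[G,G]\|\sum_{t\in J}\|F_t\|_2^2.\tag{4.10}$$
Let $G^\eta$ denote the family shifted by $\eta$ in frequency. Then $[F^\eta,G^\eta]_{tv}=e^{-i\eta(t-v)}[F,G]_{tv}$. In particular, $\|[G^\eta,G^\eta]\|=\|[G,G]\|$.

Take $u_0\in U_J$, and put $g=A(u_0,\cdot)$ and $D_t=A^o_t-g$. Since $\|\Sigma\|\le K_2$ and $|g|\le K$, we have $\|[D,D]\|\le C$. On $J\times J$,
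$$\big(\Sigma_{tv}-c(u_0,t-v)\big)_{t,v}=[D\bar g,1]+[1,D\bar g]+[D,D].$$
Multiplying the entries by $e^{-i\eta(t-v)}-1$ turns the right side into
$$[\Delta(D\bar g),1]+[1,\Delta(D\bar g)]+[\Delta D,D^\eta]+[D,\Delta D].$$
By (4.10), the squared Euclidean norm of this matrix is at most $C\sum_{t\in J}\Lambda(D_t)$, where
$$\Lambda(F)=\|\Delta F\|_2^2+\|F\,\Delta g\|_2^2 .$$

With $\tilde D_u=A(u,\cdot)-g$, we have $\Lambda(D_t)\le2\Lambda(\tilde D_u)+Ce(u)$ for $u\in U_t$. Also $f(u,\cdot)-|g|^2=2\operatorname{Re}(\tilde D_u\bar g)+|\tilde D_u|^2$, and $\tilde D_u$ is bounded. So Parseval's identity gives
$$\sum_s|e^{-i\eta s}-1|^2\,|c(u,s)-c(u_0,s)|^2\le C\Lambda(\tilde D_u).$$
In view of (4.9), the pairs of the group that lie in $J$ contribute at most $C\int_{U_J}\{\Lambda(\tilde D_u)+e(u)\}du$ to (4.8).

Now average over $u_0\in U_J$, sum over $J$, and substitute $u=u_0+h$. By Lemma 2.1(ii) and Assumption 1, the group contributes at most
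$$\frac{CT}L\int_{|h|\le4L/T}\big(\|\Delta_{1,h}\Delta A\|_2^2+\|\Delta_{1,h}A\cdot\Delta A\|_2^2\big)dh+C\int_Ue\le CT^{-2\sigma}.$$
There are $O(\log T)$ such groups.

*Terms with $v\notin[1,T]$.* By symmetry it suffices to treat $v\le0$. Then $u\le2L/T$. By (4.9) and $|\Delta f|\le2K|\Delta A|$, the group contributes at most $C\Phi(1\wedge2L/T)^2$, where
$$\Phi(h)^2=\int_0^h\|\Delta A(u,\cdot)\|_2^2\,du.$$
For $h\le1/2$, Lemma 2.1(ii) shows that the corresponding norm over $[h,2h]$ is at least $\Phi(h)-C(h\eta)^\sigma$. Therefore
$$\Phi(h)\le2^{-1/2}\Phi(2h)+C(h\eta)^\sigma .$$
Since $\sigma<1/2$ and $\Phi(1)\le C\eta^\sigma$, iteration gives $\Phi(h)\le C(h\eta)^\sigma$. The group thus contributes at most $C\max\{T,L\}^{-2\sigma}$, and the sum over dyadic $L$ is $O(T^{-2\sigma}\log T)$. □

**PROOF OF LEMMA 3.2.** Fix $j\in\mathcal J_T$. We have $z_{jk}=\varepsilon_j\xi_k$, where
$$\xi_k=X'N_kX-\mathbb EX'N_kX,\qquad N_k=T^{-1/2}D_{k_1}\Psi_{k_2}.$$
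Here $D_{k_1}$ is diagonal with entries $T\int_{U_t}\psi_{j_1k_1}$, and $\Psi_{k_2}$ is the symmetric Toeplitz matrix whose symbol is the even part of $\tilde\psi_{j_2k_2}$. We need two properties of these matrices:
$$\Big\|\sum_kx_kN_k\Big\|_F^2\le\sum_kx_k^2,\qquad \Big\|\sum_kN_kN_k'\Big\|+\Big\|\sum_kN_k'N_k\Big\|\le C.\tag{4.11}$$
For the first, put $g=\sum_kx_k\mu_{jk}$. By the Bessel and Cauchy–Schwarz inequalities, the left side is at most $T\sum_t\int|\int_{U_t}g\,du|^2d\omega\le\|g\|_2^2$. For the second, the pointwise bounds $\sum_{k_1}\psi_{j_1k_1}^2\le C2^{j_1}$ and $\sum_{k_2}\tilde\psi_{j_2k_2}^2\le C2^{j_2}$ imply $\|\sum D_{k_1}^2\|\le C2^{j_1}$ and $\|\sum\Psi_{k_2}^2\|\le C2^{j_2}$. Both norms in (4.11) are therefore at most $C2^{|j|}/T\le C$.

*Diagrams.* Arrange the positions $1,\dots,2r$ in rows $\{2i-1,2i\}$. Expressing moments by cumulants, we get
$$\mathbb E\prod_{i=1}^r\xi_{k(i)}=\sum_{\mathcal V}\ \sum_{t_1,\dots,t_{2r}}\ \prod_{i=1}^rN_{k(i)}(t_{2i-1},t_{2i})\prod_{V\in\mathcal V}\operatorname{cum}(X_{t_x}:x\in V).\tag{4.12}$$
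Here $\mathcal V$ runs over the partitions of the positions in which no block is contained in a row. Singletons drop out because $\mathbb EX=0$, and rows drop out because the $\xi_k$ are centered.

We use the following contraction bound. Take some rows, each carrying a matrix $N_k$, and some disjoint blocks, each carrying its cumulant tensor. Suppose that every block meets one of these rows and is contained in none of them. Form the product, and sum over all indices whose position belongs to both a row and a block. Then the resulting tensor in the remaining, free, indices has Euclidean norm at most $C$.

To prove this, start from the scalar $1$ and bring in the factors one at a time, summing over an index as soon as both factors containing it are present. Take the rows in order, and after each row bring in all unused blocks that meet it. By the Cauchy–Schwarz inequality, a row multiplies the Euclidean norm by at most $\|N_k\|_F\le1$. A block $V$ is summed over a nonempty proper subset of its indices, so by Assumption 2 it multiplies the norm by at most $K_{|V|}$. This proves the bound.

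(i) Applying the bound to (4.12) with $r=a$ gives $\mathbb E\xi_k^a\le C$.

(ii) Expand $\operatorname{var}(\sum_k\xi_k^a)=\sum_{k,l}\operatorname{cov}(\xi_k^a,\xi_l^a)$ by (4.12) with $r=2a$. Only those partitions remain in which some block meets both the first $a$ rows and the last $a$ rows. Each of them contributes
$$\Big\langle\sum_kY_k,\ \mathcal K\sum_l\tilde Y_l\Big\rangle .$$
Here $Y_k$ is the contraction of the first $a$ rows with the blocks contained in their union, and $\tilde Y_l$ is its analog for the last $a$ rows. The operator $\mathcal K$ is the tensor product of the cumulant tensors of the crossing blocks, so $\|\mathcal K\|\le C$. By symmetry it suffices to show that $\|\sum_kY_k\|_F^2\le CM_j$.

Choose a free position $x$ of $Y_k$, and let $x'$ be the other position in its row. Let $W_k$ be the contraction obtained by omitting this row. If $x'$ lies in one of the blocks used in $Y_k$, that block meets another row and is not contained in it. So the contraction bound applies, and $\|W_k\|_F\le C$.

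If $x'$ is also free in $Y_k$, then $Y_k=N_k\otimes W_k$, and we use the first part of (4.11). Otherwise $Y_k$ arises by applying $N_k$ or $N_k'$ to one index of $W_k$, and we use the second part. In both cases
$$\Big\|\sum_kY_k\Big\|_F^2\le C\sum_k\|W_k\|_F^2\le CM_j .$$
Since $|z_j|_a^a=\varepsilon_j^aM_j^{-1}\sum_k\xi_k^a$, both assertions hold for $\nu_a$ large enough. □

**PROOF OF THEOREM 3.1.** Choose $\sigma$ with $\kappa_n<2\sigma<\chi$. By Lemmas 2.1(i) and 3.1,
$$\sum_j|b_j|_2^2+\sum_{j\notin\mathcal J_T}|\theta_j(f)|_2^2\le CT^{-2\sigma}\log T=o(T^{-\kappa_n}).\tag{4.13}$$
Let $\mathcal E_j=\{\mathcal N(z_j)>\varepsilon_j\}$. Lemma 3.2 and Chebyshev's inequality give
$$\mathbb P(\mathcal E_j)\le\sum_{a\in\mathcal A}(2^a-1)^{-2}M_j^{-1}\le M_j^{-1}.$$
Hence $\varepsilon_j^2\mathbb P(\mathcal E_j)\le1/T$, and
$$\mathbb E|z_j|_2^21_{\mathcal E_j}\le\mathbb P(\mathcal E_j)\,\mathbb E|z_j|_2^2+\big\{\mathbb P(\mathcal E_j)\operatorname{var}(|z_j|_2^2)\big\}^{1/2}\le C/T.$$
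We apply the first bound of Lemma 2.3 on $\mathcal E_j$, and the second, with $a=2n$, on its complement. Together with (4.13) and Lemma 2.2, this yields
$$\mathbb E\|\hat f-f\|_2^2\,1_{\{1\le\hat\gamma\le\gamma_T\}}\le C\gamma_T^2\sum_{j\in\mathcal J_T}\big(\Omega_j(2n)+T^{-1}\big)+o(T^{-\kappa_n})\le C\gamma_T^2r_T(n).$$
For any value of $\hat\gamma$, we have $\|\hat f-f\|_2^2\le C+C\sum_{j\in\mathcal J_T}|z_j|_2^2$. By Lemma 3.2, the $L_2(\mathbb P)$-norm of the right side is $O(\log T)$. The event $\{\hat\gamma\notin[1,\gamma_T]\}$ therefore contributes $O(T^{-1}\log T)$. □

The lower bounds need two preparations. The first allows a Gaussian law with a perturbed covariance to be hidden inside a law with standard Gaussian moments.

**LEMMA 4.1.** *Let $G^0=N(0,I)$ on a Euclidean space of any dimension.*

(i) *Let $E$ be symmetric with $\|E\|\le1/2$ and $\|E\|_F\le R$, where $R\ge1$. Put $G^\pm=N(0,I\pm E)$ and $\bar G=(G^++G^-)/2$. For each $n\ge0$ there is a constant $C_n'\ge1$, depending only on $n$, such that all polynomials $g$ of degree at most $4n+3$ satisfy*
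$$\Big|\int g\,d\bar G\Big|\le C_n'R^{2n}\int|g|\,dG^0 .$$

(ii) *Suppose that a law $F$ satisfies $|\int g\,dF|\le B\int|g|\,dG^0$ for all polynomials of degree at most $r$. Then there is a function $w$ with $|w|\le B$ such that, for $0<\eta\le1/B$, the measure $\eta F+(1-\eta w)G^0$ is a probability law with the same moments as $G^0$ up to order $r$.*

**PROOF.** (i) We have
$$\int g\,dG^\pm=\sum_{i\ge0}\frac{(\pm1)^i}{2^i\,i!}\Big\langle E^{\otimes i},\int\nabla^{2i}g\,dG^0\Big\rangle .$$
This is clear for $g(x)=e^{\langle t,x\rangle}$, and follows for polynomials by differentiation in $t$. On averaging over the sign, only even $i\le2n$ remain, and $\|E^{\otimes i}\|_F\le R^{2n}$ for these.

The Hermite expansion of $g$ gives $\sum_r\|\int\nabla^rg\,dG^0\|_F^2/r!=\|g\|^2_{L_2(G^0)}$. Hence $|\int g\,d\bar G|\le CR^{2n}\|g\|_{L_2(G^0)}$. By Gaussian hypercontractivity, $\|g\|_{L_4}\le C\|g\|_{L_2}$ with a constant depending only on the degree [Janson (1997), Theorem 5.10]. Together with $\|g\|_{L_2}^3\le\|g\|_{L_1}\|g\|_{L_4}^2$, this gives $\|g\|_{L_2}\le C\|g\|_{L_1}$.

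(ii) By the Hahn–Banach theorem, the functional $g\mapsto\int g\,dF$ extends from these polynomials to $L_1(G^0)$ with norm at most $B$. Take for $w$ the function that represents the extension. □

The second preparation is a family of spectra whose time–frequency cells correspond to orthogonal subspaces of $\mathbb R^T$.

**CONSTRUCTION OF THE ALTERNATIVES.** Take parameters (4.2) that satisfy (4.4), and let $T$ be large. Put $\bar S_i=\lceil S_i\rceil$ and $L=\lfloor T/\bar S_1\rfloor$. Fix a nonzero $C^\infty$ function $\varphi$ with $0\le\varphi\le1$ and support in $[1/4,3/4]$. For $0\le k_i<\bar S_i$, let
$$\varphi_k(u,\omega)=\varphi(Tu/L-k_1)\,\varphi(\bar S_2|\omega|/\pi-k_2).$$
There are between $S$ and $4S$ cells $k$. The $\varphi_k$ have disjoint supports, and $\|\varphi_k\|_2^2\asymp1/S$. For $\tau_k\in\{0,1,-1\}$, with at most $8\rho S$ nonzero entries, put
$$A_\tau=(2\pi)^{-1/2}\Big(1+c_0H\sum_k\tau_k\varphi_k\Big),\qquad f_\tau=A_\tau^2 .$$
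Then
$$\|\Delta^\ell_{i,h}A_\tau\|_{p_i}\le Cc_0H\rho^{1/p_i}(1\wedge S_i|h|)^\ell\le Cc_0|h|^{m_i}.$$
So $A_\tau\in\mathcal F$ for a small $c_0\le1/6$ that does not depend on $R$ or $T$.

*Subspaces.* Fix $k$, and let $J=\{k_1L+1,\dots,k_1L+L\}$. Let $P_k$ be the orthogonal projection on the span of the vectors $(e^{i\omega t}1_{t\in J})_t$, where $\omega\in(2\pi/L)\mathbb Z$ and $k_2<\bar S_2|\omega|/\pi<k_2+1$. The $P_k$ are real. Their ranges $Z_k\subset\mathbb R^T$ are mutually orthogonal and have dimension at most $CT/S$.

Let $D$ be diagonal with entries $D_{tt}=\varphi(t/L-k_1)$, and let $\phi(s)$ be the Fourier coefficients of $\varphi(\bar S_2|\omega|/\pi-k_2)$. Let $\Psi$ be the circulant on $J\times J$ with entries $\sum_l\phi(t-v-lL)$, extended by zero. Its eigenvalues on $J$ are the values of the last function at the Fourier frequencies. Hence $B_k=P_kD\Psi$ satisfies $B_k=P_kB_kP_k$ and $\|B_k\|\le1$. Setting $B_k(t,v)=0$ for $v\notin[1,T]$, we claim that
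$$\sup_t\sum_{v\in\mathbb Z}|B_k(t,v)-D_{tt}\phi(t-v)|\le CT^{-3}.\tag{4.14}$$

Indeed, $D_{tt}\ne0$ only if $t$ is at distance at least $L/4$ from the complement of $J$. So replacing $D_{tt}\phi(t-v)$ by $(D\Psi)_{tv}$ costs at most
$$2\sum_{|s|\ge L/4}|\phi(s)|\le C_rT(S_2/L)^r\qquad\text{for every }r\ge2.$$
Next, the entries of $(I-P_k)D\Psi$ in the Fourier basis of $J$ involve only frequencies at distance at least $\pi/(4\bar S_2)$ modulo $2\pi$. By repeated summation by parts, these entries are $O((S_2/L)^r)$. As $L/S_2\asymp T/S\ge T^c$, a large $r$ proves (4.14).

*Covariances.* Put
$$\Gamma_\tau=I+c_0H\sum_k\tau_kB_k,\qquad A^o_t(\omega)=(2\pi)^{-1/2}\sum_v\Gamma_\tau(t,v)e^{-i\omega(t-v)}.$$
These functions represent the covariance matrix $\Gamma_\tau\Gamma_\tau'$, which has norm at most $2$. By (4.14), $A^o_t=A_\tau(t/T,\cdot)+O(T^{-2})$ uniformly, so (3.1) holds.

Since $\alpha\chi\le2$ and $\beta\chi\le1$, we have $\rho H^2\le S^{-\chi}$. The sum in Assumption 1 is therefore at most
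$$CT^{-4}+CT^{-2}\|\partial_uA_\tau\|_2^2\le CT^{-4}+C\rho H^2(S/T)^2\le CT^{-\chi}.\tag{4.15}$$
Thus Assumption 1 holds for large $T$.

Finally, on $Z_k$ define $E_k=(I+c_0HB_k)(I+c_0HB_k)'-I$. Then $\|E_k\|\le1/2$. By (4.3), $\|E_k\|_F\le Cc_0H(T/S)^{1/2}\le R$ if $c_0$ is small enough. Let $G_k^0$, $G_k^\pm$ and $\bar G_k$ be the corresponding laws of Lemma 4.1 on $Z_k$. Every product over $k$ below is understood to include a standard Gaussian factor on the orthogonal complement of all the $Z_k$.

**PROOF OF THEOREM 3.2.** *Upper bound.* Let $a=2n$, and use (3.3) with the nonrandom thresholds
$$\lambda_j=\sup\Big\{\lambda:\ \max_{\theta\in\Theta_j}\big||\theta|\wedge\lambda\big|_a\le\varepsilon_j\Big\}.$$
Then $||\theta|\wedge\lambda_j|_2^2\le\Omega_j(a)$ for all $\theta\in\Theta_j$. If $\lambda_j<\infty$, some $x=|\theta|\wedge\lambda_j$ with $\theta\in\Theta_j$ has $|x|_a=\varepsilon_j$. By (4.7) and Lemma 3.2(i),
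$$\mathbb E|(|z_j|-\lambda_j)_+|_2^2\le C\lambda_j^{2-a}\varepsilon_j^a\le C|x|_2^2\le C\Omega_j(a).$$
By (4.6) and the Lipschitz property of $\delta$, the risk at level $j$ is at most $C\Omega_j(a)+C|b_j|_2^2$. Lemma 2.2 and (4.13) give the bound $Cr_T(n)$.

*Lower bound.* Use the construction with the value of $R$ chosen before (4.4). For each $k$ there is a law $F_k^0$ on $Z_k$ that has the moments of $G_k^0$ up to order $q$ and satisfies
$$\int\min(dF_k^0,\ \rho\,dG_k^+)\ge c\rho.\tag{4.16}$$
To see this, note that $q\le4n+3$, and apply Lemma 4.1 with $F=\bar G_k$ and $\eta=\rho/C'_n$. The resulting law dominates $\eta G_k^+/2$.

If $R=1$, we may instead take $F_k^0=G_k^0$. Indeed, the Kullback–Leibler divergence of $G_k^+$ from $G_k^0$ is then at most $\|E_k\|_F^2/2\le1/2$, and Pinsker's inequality gives (4.16).

For $\tau_k\in\{0,1\}$, let $\mathbb P_\tau$ be the product law with factor $F_k^0$ if $\tau_k=0$ and $G_k^+$ if $\tau_k=1$. Up to order $q$ it has the moments of $N(0,\Gamma_\tau\Gamma_\tau')$. Its cumulants of orders $3,\dots,q$ therefore vanish, and $(\mathbb P_\tau,f_\tau)\in\mathcal P_T(q)$.

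List the cells time block by time block, and cut the list into consecutive groups of size $\lfloor1/\rho\rfloor$, discarding an incomplete last group. Since $\rho S\ge1$, the groups contain at least $S/2$ cells, and there are at most $8\rho S$ groups. Define a prior under which the groups are independent. With probability $1/2$ a group has $\tau_k=0$ throughout. Otherwise exactly one of its cells, chosen uniformly, has $\tau_k=1$.

Fix a cell $k$ in one of the groups. Pair each $\tau$ that vanishes on this group with the vector $\tau'$ obtained by setting $\tau_k=1$. These $\tau$ have total prior mass $1/2$, and the mass of $\tau'$ is at least $\rho$ times that of $\tau$. On the support of $\varphi_k$, the squared distances of any function from $f_\tau$ and $f_{\tau'}$ add up to at least $cH^2/S$. By (4.16), the Bayes risk on this support is at least $c\rho H^2/S$. Summing over $k$ gives
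$$c\rho H^2=cT^{-\kappa_n}.$$
The choice $R=1$ satisfies (4.4) for every class, and gives the bound $cT^{-\vartheta}$ with Gaussian laws.

*Summability.* Each time block contains $N\le C(\rho S_2+1)$ cells with $\tau_k=1$. Let $g$ be the sum of their frequency factors. Splitting at $|s|=S_2$ and using the Cauchy–Schwarz inequality, we see that the Fourier coefficients of $g$ have absolute sum at most
$$C\big(S_2^{1/2}\|g\|_2+S_2^{-1/2}\|g'\|_2\big)\le CN^{1/2}.$$
If $m_2(p_2\wedge2)\ge1$, then $\rho H^2S_2\le(H\rho^{1/p_2})^{p_2\wedge2}S_2\le1$, so $HN^{1/2}\le C$. By (4.14), the block diagonal matrix $\Gamma_\tau$ has bounded absolute row and column sums. Hence so has $\Gamma_\tau\Gamma_\tau'$. □

**PROOF OF THEOREM 3.3.** Let $n=\lfloor q/8\rfloor\ge0$. Use (4.2) with a large constant $R$, to be fixed at the end. Then (4.4) holds for large $T$.

*Step 1: the alternatives.* Let $\eta=c_1\rho$, where $c_1\le1/(2C_n')$ is small and does not depend on $R$. Lemma 4.1 provides laws
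$$F_k^1=\eta\bar G_k+(1-\eta)F_k^0,\qquad F_k^0=\frac{1-\eta w_k}{1-\eta}\,G_k^0,$$
such that $F_k^1$ has the moments of $G_k^0$ up to order $4n+3$. Both $F_k^1$ and $\bar G_k$ have mean zero and identity covariance, and hence so has $F_k^0$. Moreover, $|dF_k^0/dG_k^0-1|\le4c_1C_n'$.

Expanding this density in Hermite polynomials gives
$$\int e^{\langle t,x\rangle-|t|^2/2}dF_k^0(x)=1+\sum_{r\ge1}\frac{\langle h_r,t^{\otimes r}\rangle}{r!},\qquad \sum_{r\ge1}\frac{\|h_r\|_F^2}{r!}\le(4c_1C_n')^2 .$$
Take logarithms. Each cumulant tensor of $F_k^0$ of order at least $3$ is then a fixed linear combination of permuted tensor products of the $h_r$. For small $c_1$, those of orders $3,\dots,q$ have Euclidean norm at most $1$.

Let $\mathbb P_\tau$ be the product law with factor $F_k^0$, $G_k^+$ or $G_k^-$ according as $\tau_k=0$, $1$ or $-1$. By independence and the orthogonality of the $Z_k$, the operators in Assumption 2 are block diagonal. So that assumption holds.

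For Assumption 1, the cells with $\tau_k=-1$ need a small correction. On such a cell $\Gamma_\tau$ acts as $\Gamma=I-c_0HB_k$, while the covariance is
$$I-E_k=\Gamma\Gamma'-2c_0^2H^2B_kB_k'.$$
Replace $\Gamma$ by $\Gamma\{I-2c_0^2H^2(\Gamma^{-1}B_k)(\Gamma^{-1}B_k)'\}^{1/2}$. This gives the correct covariance and changes $\Gamma_\tau$ by $O(H^2)$ in operator norm. It adds $O(H^4)=O(T^{-2\vartheta})$ to the bound (4.15), and $2\vartheta\ge\chi$. Thus, for large $T$, $(\mathbb P_\tau,f_\tau)\in\mathcal P_T(q)$ whenever $\tau$ has at most $8\rho S$ nonzero entries.

Let the $\tau_k$ be independent, with values $0,1,-1$ taken with probabilities $1-\eta,\eta/2,\eta/2$. The corresponding mixture of the $\mathbb P_\tau$ is $\bar{\mathbb P}=\bigotimes_kF_k^1$.

*Step 2: a white noise that contains this mixture.* By Lemma 4.1(i), every $F_k^1$ satisfies the hypothesis of Lemma 4.1(ii) with $r=q$ and $B=2+C_q'R^{2q}$. Put $\eta'=1/B$, which does not depend on $k$ or $T$. There are laws $F_k^2$ such that $\eta'F_k^1+(1-\eta')F_k^2$ has the moments of $G_k^0$ up to order $q$. As $4n+3\le q$, the law $F_k^2$ itself has these moments up to order $4n+3$. Define
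$$\mathbb P^*=\eta'\bigotimes_kF_k^1+(1-\eta')\bigotimes_kF_k^2 .$$

Consider a monomial of degree at most $q\le8n+7$ in orthonormal coordinates adapted to the $Z_k$. Its degree exceeds $4n+3$ in at most one cell. In all other cells, both products give the Gaussian expectation. In the exceptional cell, the average with weights $\eta'$ and $1-\eta'$ does so. Hence
$$\mathbb P^*\in\mathcal W_T(q),\qquad \mathbb P^*\ge\eta'\bar{\mathbb P}.$$

*Step 3: conclusion.* Since $S\to\infty$, the number of nonzero $\tau_k$ lies between $\eta S/2$ and $8\rho S$ with prior probability tending to one. For such $\tau$,
$$\|f_\tau-f_0\|_2^2\ge4c_2\rho H^2,$$
where $c_2>0$ does not depend on $R$.

Suppose that the maximal risk of $\tilde f$ over $\mathcal P_T(q)$ is at most $C^*T^{-\vartheta}$. By Markov's inequality and (4.3),
$$\mathbb P_\tau\big(\|\tilde f-f_\tau\|_2^2\ge c_2\rho H^2\big)\le C^*c_2^{-1}R^{-2\vartheta(1-nd)}.$$
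Because $nd<1$, we can fix $R$ so that the right side is at most $1/2$. The triangle inequality then gives $\bar{\mathbb P}(\|\tilde f-f_0\|_2^2\ge c_2\rho H^2)\ge1/3$ for large $T$. Therefore, under $\mathbb P^*$,
$$\mathbb E\|\tilde f-f_0\|_2^2\ge\eta'c_2\rho H^2/3\ge cT^{-\vartheta}.\qquad\square$$
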